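# False convergence of an Inexact Infeasible Interior Point method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellavia and Pieraccini (*Comput. Optim. Appl.*, 2004) proposed an infeasible Interior Point method for SDP in which the Schur complement equation is solved up to a residual proportional to the complementarity gap $g_k$. They proved convergence when the iterates are bounded. We determine the rate of growth to which this assumption can be relaxed. If a primal-dual solution exists, the bound $\|S_k\|=O(1/g_k)$ on the dual slack implies that $g_k\to0$ and that all primal accumulation points are optimal. The exponent is sharp. For every $\delta>0$ we give a solvable problem, without primal interior, on which suitably chosen admissible residuals yield $\|S_k\|=O(g_k^{-1-\delta})$, drive the gap and both infeasibilities to zero linearly, and make $X_k$ converge linearly to a nonoptimal point. On another problem, with a suitable sequence of forcing terms tending to zero, diagonally preconditioned Conjugate Gradients produce nonoptimal accumulation points in exact arithmetic.

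**Key words.** Inexact interior point; Semidefinite programming; False convergence; Conjugate Gradients.

## 1. Introduction

We are concerned with the Semidefinite Program (SDP)
$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal AX=b,\quad X\succeq0,\tag{1.1}$$
where $\mathcal AX=(A_i\bullet X)_{i=1}^m$, all matrices are symmetric of order $n$, and the $A_i$ are linearly independent. A primal-dual solution is a triple satisfying
$$\mathcal AX=b,\qquad \mathcal A^*y+S=C,\qquad X\bullet S=0,\qquad X,S\succeq0.\tag{1.2}$$

Bellavia and Pieraccini [1] extended to (1.1) the method of Kojima, Megiddo and Mizuno [5], building on the analysis of Zhang [13]. Their IIP-SDP Method accepts any approximate solution of the Schur complement equation with residual at most $\eta_kg_k$, where $g_k=X_k\bullet S_k$, and it stops when $g_k$ is small. This requirement is looser than that of Zhou and Toh [14], and it needs no auxiliary linear system as in [6]. The convergence proof, however, assumes:

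**A1.** The sequences $\{X_k\}$ and $\{S_k\}$ are bounded.

The method keeps both infeasibilities below a multiple of $g_k$. One might therefore expect that A1 serves only to exclude stalling, and that a run with $g_k\to0$ always solves the problem. This is true for linear programming (Remark 4.1). We show that it is false for SDP, and we find the growth exponent at which it becomes false. Under the parameter and steplength conditions of [1], we prove the following.

1. If (1.2) is solvable and $\|S_k\|=O(1/g_k)$, then $g_k\to0$ and every accumulation point of $\{X_k\}$ is optimal (Theorem 4.1).
2. The bound $O(g_k^{-1-\delta})$ is insufficient for every $\delta>0$. On an explicit family of problems, admissible residuals can steer $X_k$ to any prescribed nonoptimal feasible point, with linear convergence of $X_k$, the gap and the infeasibilities. This is possible for every positive constant forcing term and every admissible choice of centering parameters and steplengths. If faster growth of $S_k$ is allowed, it already happens for $n=4$, with residuals $O(g_k^p)$ for any given $p\ge1$ (Theorem 4.2).
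3. Harmful residuals can come from a standard solver. For a suitable problem and suitable forcing terms $\eta_k\to0$, diagonally preconditioned Conjugate Gradients started from zero give $g_k\to0$ linearly, while $\limsup C\bullet X_k=\infty$ (Theorem 5.1).

All our examples have a unique primal solution, a strictly complementary pair and a strictly feasible dual. They have no primal interior point, which is unavoidable (Remark 4.1).

The underlying geometric fact is classical: the convex function $w^2/z$ is discontinuous at the origin [10, §10]. It is also known that stationary sequences of convex functions need not be minimizing, even when generated by descent methods [11]. Our contribution is to produce such sequences by safeguarded Interior Point iterations, with steplengths bounded away from zero and with the smallest possible exponent of dual growth.

Convergence to nonoptimal points of an SDP was proved for affine scaling methods by Muramatsu [7] and by Muramatsu and Vanderbei [8]. Those methods keep feasibility and do not center, and a feasible pair with vanishing gap cannot have a nonoptimal limit. For exact infeasible methods, Tsuchiya, Lourenço, Muramatsu and Okuno [12] showed that suitably modified objective values converge to a number between the primal and dual optimal values. In our examples these two values coincide, and the exact method finds them. Haeser, Hinder and Ye [3] relate unbounded multipliers to infeasibility that decreases faster than the gap, and discuss sequential conditions that ensure optimal limits. Misleading approximate solutions are also known to arise from positive duality gaps [15] and in finite precision computations [4]; neither is involved here. We know of no earlier example of the behavior in items 2 and 3.

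Sections 2 and 3 recall the method. Section 4 contains the sufficient condition and the matching counterexample. Section 5 treats Conjugate Gradients, and the Appendix records a fact on Hankel matrices.

**Notation.** We write $\operatorname{sym}A=(A+A^T)/2$. The Euclidean and spectral norms are denoted by $\|\cdot\|$ and the Frobenius norm by $\|\cdot\|_F$. We set $\mu_k=g_k/n$ and, for steplengths $\alpha_j$,
$$t_k=\sum_{j<k}\alpha_j,\qquad \nu_k=\prod_{j<k}(1-\alpha_j).$$
The index $k$ is often dropped, and a superscript $+$ then marks the next iterate.

## 2. Preliminary discussion

Let $X,S\succ0$, $r_p=b-\mathcal AX$ and $R_d=C-S-\mathcal A^*y$. The HRVW/KSH/M direction with centering parameter $\sigma$ and residual $r\in\mathbb R^m$ is the unique solution of
$$\mathcal A^*\Delta y+\Delta S=R_d,\qquad \mathcal A\Delta X=r_p+r,\qquad \Delta X+\operatorname{sym}(X\Delta SS^{-1})=\sigma\mu S^{-1}-X.\tag{2.1}$$
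We introduce the scaled matrices
$$\Lambda=\mu^{-1}S^{1/2}XS^{1/2},\qquad D_x=\mu^{-1}S^{1/2}\Delta XS^{1/2},\qquad D_s=S^{-1/2}\Delta SS^{-1/2}.$$
The last equation in (2.1) becomes
$$D_x+\operatorname{sym}(\Lambda D_s)=\sigma I-\Lambda,\tag{2.2}$$
and after a step of length $\alpha$ we have
$$\operatorname{sym}(S^{1/2}X^+S^+S^{-1/2})=\mu\big[(1-\alpha)\Lambda+\alpha\sigma I+\alpha^2\operatorname{sym}(D_xD_s)\big].\tag{2.3}$$

The iterates must satisfy the centrality and decrease conditions
$$\lambda_{\min}(\Lambda)\ge\gamma_1,\qquad g\ge\gamma_2\|r_p\|,\qquad g\ge\gamma_3\|R_d\|_F,\tag{2.4}$$
$$g^+\le(1-\alpha(1-\beta))\,g.\tag{2.5}$$
Here $\beta,\hat\gamma\in(0,1)$ are given, and
$$\gamma_1=\min\{\hat\gamma,\lambda_{\min}(\Lambda_0)\},\qquad\gamma_2=\min\{\hat\gamma,g_0/\|r_p^{(0)}\|\},\qquad\gamma_3=g_0/\|R_d^{(0)}\|_F.$$
Since $R_d^{(k)}=\nu_kR_d^{(0)}$, the third condition in (2.4) says that $\nu_k\le g_k/g_0$. It is void if $R_d^{(0)}=0$.

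Two elementary properties will be used. First, if the data and the starting point share a block diagonal structure, so do all iterates. Second, suppose that $X$ is replaced by $PXP^T$, and each $A\in\{S,C,A_1,\dots,A_m\}$ by $P^{-T}AP^{-1}$. Then $y$, $r_p$, $r$ and $g$ are unchanged, while $\Lambda,D_x,D_s$ undergo a common orthogonal similarity. The method below is therefore invariant under congruence.

## 3. Inexact search directions

Eliminating $\Delta X$ and $\Delta S$ from (2.1) gives the Schur complement equation
$$M\Delta y=h+r,\tag{3.1}$$
where $M_{ij}=\operatorname{tr}(A_iXA_jS^{-1})$ and $h=b-\sigma\mu\mathcal AS^{-1}+\mathcal A\operatorname{sym}(XR_dS^{-1})$. The accuracy requirement of [1] is
$$\|r_k\|\le\eta_kg_k,\qquad\eta_k\in(0,1).\tag{3.2}$$
As in [1], we assume throughout that for some $\bar\sigma>0$
$$\beta-\sigma_k>\bar\sigma,\qquad \sigma_k-\gamma_2\eta_k>\bar\sigma.\tag{3.3}$$
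The explicit steplength [1, (4.14)] is
$$\hat\alpha_k=\min\left\{1,\ \frac{1-\gamma_1}{1+\gamma_1}\frac{\sigma_k}{\|\operatorname{sym}(D_xD_s)\|_F},\ \frac{n\min\{\sigma_k-\gamma_2\eta_k,\ \beta-\sigma_k\}}{|D_x\bullet D_s|}\right\}.\tag{3.4}$$
We call $\alpha_k\in[\hat\alpha_k,1]$ *admissible* if the new matrices are positive definite and satisfy (2.4) and (2.5). The lower bound $\alpha_k\ge\hat\alpha_k$ is the one on which the convergence proof of [1] relies.

**IIP-SDP Method.** Given $X_0,S_0\succ0$ and $y_0$, for $k=0,1,\dots$:

1. Choose $\sigma_k,\eta_k$ satisfying (3.3).
2. Find $\Delta y$ satisfying (3.1)–(3.2), and recover $\Delta S,\Delta X$ from (2.1).
3. Take a step of admissible length $\alpha_k$.

We omit the stopping test $g_k\le\varepsilon$ and call the resulting infinite sequence a *run*.

**Theorem 3.1** ([1, Propositions 4.1, 4.2 and Theorem 4.2]). *The steplength $\hat\alpha_k$ is admissible. Every run satisfying A1 has $g_k\to0$.*

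Proposition 4.2 of [1] makes an exception for a step that lands on a solution. This cannot occur when $\eta_k>0$, since by (2.3) and (3.4) the gap after the step $\hat\alpha_k$ is at least $\hat\alpha_k\gamma_2\eta_kg_k$.

## 4. Convergence

We first weaken A1 to a growth condition on $S_k$ alone. We then show that the exponent in this condition cannot be increased.

### 4.1. Convergence under a growth condition

**Theorem 4.1.** *Let (1.2) have a solution $(X^*,y^*,S^*)$, and consider a run with $\sup_kg_k\|S_k\|<\infty$. Then $g_k\to0$, and every accumulation point of $\{X_k\}$ solves (1.1).*

*Proof.* Since $\mathcal A^*$ is injective and $R_d^{(k)}$ is bounded, $g_k\|y_k\|\le K$ for some $K$.

Suppose that $g_k\not\to0$. Then $S_k$ and $y_k$ are bounded, and $\sum\alpha_k<\infty$ by (2.5). Fix $j$ with $\alpha_k\le1/2$ for all $k\ge j$. The products $\pi_k=\prod_{i=j}^{k-1}(1-\alpha_i)$ are bounded away from zero. The pair
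$$(\tilde y_k,\tilde S_k)=\pi_k(y_j,S_j)+(1-\pi_k)(y^*,S^*)$$
has the same dual residual as $(y_k,S_k)$. Hence $X_k\bullet\tilde S_k=g_k+(\mathcal AX_k)^T(y_k-\tilde y_k)$, which is bounded by (2.4). As $\tilde S_k\succeq\pi_kS_j$, the sequence $X_k$ is bounded. Thus A1 holds, and Theorem 3.1 gives a contradiction.

Now let $X_k\to\bar X$ along a subsequence. By (2.4), $\bar X$ is feasible and $v_k=r_p^{(k)}/g_k$ is bounded, so we may also assume $v_k\to v$. For every $X\succeq0$,
$$0\le X\bullet S_k=g_k+(C-R_d^{(k)})\bullet(X-X_k)-y_k^T(\mathcal AX-\mathcal AX_k).\tag{4.1}$$
For indices $j<k$ of the subsequence, take $X=X^*+(g_k/g_j)(X_j-X^*)\succeq0$. Then $\mathcal AX-\mathcal AX_k=g_k(v_k-v_j)$. Letting $k\to\infty$ in (4.1) gives $C\bullet(\bar X-X^*)\le K\|v-v_j\|$. Letting $j\to\infty$ completes the proof. □

**Remark 4.1.** In two cases $g_k\to0$ alone implies that accumulation points of $\{X_k\}$ are optimal.

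For a solvable linear program, the map $(x,y,s)\mapsto(r_p,R_d,\min\{x,s\})$ is piecewise affine and tends to zero along the run. By Robinson's theorem [9], the distance to the zero set of such a map is at most a constant times its value, once that value is small.

If (1.1) has a feasible point $X\succ0$, then (4.1) with this $X$ shows that $S_k$ is bounded along any subsequence on which $X_k$ is bounded. One can then pass to the limit in (1.2).

### 4.2. Linear convergence to a nonoptimal point

**The problem.** Fix $d\ge1$ and let $n=2d+2$. Name the unit vectors of $\mathbb R^{2d+1}$ as $e_*$ and $e_{i,j}$, for $i=1,2$ and $0\le j<d$. Put
$$\varphi_i(\zeta)=\sum_{j<d}\zeta^je_{i,j}+\zeta^de_*,\qquad \Phi_i(\zeta)=\varphi_i(\zeta)\varphi_i(\zeta)^T,$$
and let $\mathcal L$ be the span of all the matrices $\Phi_i(\zeta)$. An element of $\mathcal L$ consists of two Hankel matrices of order $d+1$ that share their last diagonal entry, with zeros elsewhere. Let $z_i$ be the $(1,1)$ entry of the $i$-th Hankel matrix, and let $w_i$ be the sum of its $(1,1)$ and $(1,2)$ entries. Thus $\Phi_i(\zeta)$ has $z_i=1$ and $w_i=1+\zeta$.

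For $X$ of order $n$, let $B$ be its leading block of order $n-1$ and let $x=X_{nn}$. We consider
$$\min\ \operatorname{tr}X\quad\text{s.t.}\quad B\in\mathcal L,\quad z_1=w_1=z_2=w_2=0,\quad x=0,\quad X\succeq0.\tag{$P_d$}$$
The constraints may be written as any independent system $\mathcal AX=0$. For $d=1$ we have $n=4$, and they say that six entries of $X$ vanish.

A positive semidefinite Hankel matrix with zero $(1,1)$ entry vanishes outside its last diagonal entry. The feasible set is therefore $\{\xi E:\xi\ge0\}$, where $E=\operatorname{diag}(e_*e_*^T,0)$. The triple $(X^*,y^*,S^*)=(0,0,I)$ is a strictly complementary solution.

Let $\Gamma=\operatorname{diag}\big(\int(\Phi_1+\Phi_2)\,d\pi,\,1\big)\succ0$, where $\pi$ is the normal distribution with mean $0$ and variance $1/2$. We start from
$$X_0=\rho\Gamma,\qquad S_0=\rho\Gamma^{-1},\qquad y_0=0,\qquad\rho>\|\Gamma\|.\tag{4.2}$$
For $d=1$ we have $\Gamma=I$. In general a congruence turns (4.2) into the standard start $X_0=S_0=\rho I$, with $\rho$ as large as [1, §4.1] requires. Since $S_0\succ I=C$, we have $\nu_k\le g_k/g_0$.

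The iterates have the form $X=\operatorname{diag}(B,x)$ and $S=\operatorname{diag}(Z,s)$. From now on $z_i,w_i$ refer to the current $B$, and we set
$$L_i=w_i/z_i,\qquad \ell_i=z_iL_i^{2d}=w_iL_i^{2d-1}.$$
We call $\ell_i$ the *level* of index $i$. The objective will be close to $\ell_1+\ell_2$, whereas the primal infeasibility is of order $w_1+w_2+x$. We therefore want $L_i\to\infty$ with the sum of the levels held fixed. Our estimates permit $L_i$ to increase only while $\ell_i\le g$. The two indices will take turns: one carries the objective value while the other lowers its level, increases $L_i$, and comes back.

**Constants.** Fix a target $\xi>0$, a constant forcing term $\eta$, and numbers $p\ge1$ and $\omega\in(0,1]$. Let $q=p(1+\omega)^4$. We shall choose a large speed $V$, and afterwards a small $\kappa\in(0,1)$. Put $W=V^2+1/\gamma_1$. In this subsection $c$ denotes positive constants independent of $V$, $\kappa$, $k$ and the choices of $\sigma_k,\alpha_k$.

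An iterate is *regular* if it satisfies (2.4), $B\in\mathcal L$, $L_i\ge1$ and $\ell_i\le\max\{\rho,2\xi\}$ for $i=1,2$. At a regular iterate we define the positive semidefinite matrices
$$Y_i=z_i\Phi_i(L_i-1),\qquad G_i=\frac{z_i}2\int_{-2}^0\Phi_i(\zeta)\,d\zeta.$$
Their $i$-th pairs of coordinates are $(z_i,w_i)$ and $(z_i,0)$, respectively, and their other pairs vanish. Also $\operatorname{tr}Y_i=z_i\sum_{j=0}^d(L_i-1)^{2j}\le\ell_i$.

**Lemma 4.1.** *At a regular iterate,*
$$0\le\operatorname{tr}B-\operatorname{tr}(Y_1+Y_2)\le cg,\qquad Y_i\bullet Z\le cg,\qquad G_i\bullet Z\le c(g+\ell_i),\tag{4.3}$$
$$\|Z\|\le c\sum_{i=1,2}(1+g/\ell_i)L_i^{2d}.\tag{4.4}$$

*Proof.* Let $C'=I+\nu(Z_0-I)$ be the leading block of $C-R_d$. If $B',B''\in\mathcal L$ have the same four coordinates $z_i,w_i$, then $\operatorname{diag}(B'-B'',0)\in\ker\mathcal A$. Consequently
$$(B'-B'')\bullet Z=(B'-B'')\bullet C'.\tag{4.5}$$
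Put $Y=Y_1+Y_2$. Lemma 6.1 gives $\operatorname{tr}B\ge\operatorname{tr}Y$. By (4.5) and $Z_0\succ I$,
$$\operatorname{tr}(B-Y)+Y\bullet Z=B\bullet Z-\nu(Z_0-I)\bullet(B-Y)\le g+c\nu\le cg.$$
This proves the first two estimates in (4.3).

The matrix $Y'=\frac12G_i+\frac12z_i\Phi_i(2L_i-1)$ has the same coordinates as $Y_i$, and $\operatorname{tr}Y'\le c\ell_i$. By (4.5),
$$\tfrac12G_i\bullet Z\le Y'\bullet Z\le Y_i\bullet Z+C'\bullet Y'\le c(g+\ell_i).$$
Finally, $G_1/z_1+G_2/z_2$ is a fixed positive definite matrix, which gives (4.4). □

**The moves.** We use residuals of the form
$$r=\mathcal A\big(X+\operatorname{diag}(U_1+U_2,\ \chi x)\big),\qquad|\chi|\le W,\tag{4.6}$$
so that $\mathcal A\Delta X=\mathcal A\operatorname{diag}(U_1+U_2,\chi x)$. For each $i$, the matrix $U_i$ is of one of two kinds.

* *Scaling at rate $\theta_i$*, where $|\theta_i|\le3V$. Here $U_i=\theta_iY_i$. The step multiplies $w_i$ and $\ell_i$ by $1+\alpha\theta_i$, and leaves $L_i$ unchanged.
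* *Shift*, allowed only if $\ell_i\le g$. Here $U_i=-VG_i$. The step leaves $w_i$ unchanged, divides $L_i$ by $1-\alpha V$, and divides $\ell_i$ by $(1-\alpha V)^{2d-1}$.

In all cases $B^+\in\mathcal L$ and $x^+=(1+\alpha\chi)x$. Since $z_i\le w_i$,
$$\|r\|\le cW(w_1+w_2+x).\tag{4.7}$$
The choice $\theta_1=\theta_2=\chi=-1$ gives $r=0$, that is, the exact direction.

**Lemma 4.2.** *For any such move at a regular iterate, $|\Delta B\bullet\Delta Z|\le cV^2\mu$ and $\hat\alpha\ge\bar\alpha$, where $\bar\alpha=1/(cW^2)$.*

*Proof.* For the moment let $\Lambda,D_x,D_s$ and $R_d$ stand for their leading blocks. The eigenvalues of $\Lambda$ lie in $[\gamma_1,n]$. Set
$$\tilde U=\mu^{-1}Z^{1/2}(U_1+U_2)Z^{1/2},\qquad\tilde R=Z^{-1/2}R_dZ^{-1/2}.$$
By (4.3), $\|\tilde U\|_F\le cV$. Moreover $Z^{-1}\preceq B/(\gamma_1\mu)$, $\operatorname{tr}B\le c$ and $\|R_d\|_F\le c\mu$, so $\|\tilde R\|_F\le c$.

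The kernel of $\mathcal A$ is orthogonal to the range of $\mathcal A^*$. Hence $F=D_s-\tilde R$ is orthogonal to $D_x-\tilde U$. Taking the inner product of (2.2) with $F$ yields
$$\gamma_1\|F\|_F^2\le\operatorname{sym}(\Lambda F)\bullet F=\big(\sigma I-\Lambda-\tilde U-\operatorname{sym}(\Lambda\tilde R)\big)\bullet F\le cV\|F\|_F.$$
Thus $\|D_s\|_F\le cV$, and $\|D_x\|_F\le cV$ by (2.2). This gives the first claim.

In the last coordinate,
$$\Delta x/x=\chi,\qquad\Delta s/s=\sigma\mu/(xs)-1-\chi,\tag{4.8}$$
so $|\Delta x\Delta s|\le cW^2\mu$. The second claim follows from (3.3) and (3.4). □

By (2.5), $g_k$ therefore decreases Q-linearly. We now define the run in three stages. Regularity and (3.2) are established by induction along the run, since each estimate at an iterate uses only the earlier steps.

**Stage 1.** Take exact directions. Then $L_i=1$ and $\ell_i=w_i=x=\rho\nu_k$. By (4.8), $s^+\ge(1+\bar\alpha\bar\sigma/n)s$, so $x/g\le1/s$ tends to zero. The stage ends at an index $k_1$ with $g\le\kappa$ and $x\le\kappa g$.

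For all $k\ge k_1$ we set
$$\chi=-W\ \text{ if }x>g^q,\qquad \chi=W\ \text{ otherwise}.\tag{4.9}$$
The only purpose of this rule is to limit the steplength.

**Proposition 4.1.** *There is $c_0\ge1$, independent of $V$ and $\kappa$, such that the following holds for large $V$. For $l\ge k\ge k_1$,*
$$\alpha_k\le V^{-2},\qquad g_l\ge c_0^{-1}e^{-c_0(t_l-t_k)}g_k.\tag{4.10}$$
*Moreover $x_k\le c\kappa^\omega g_k$ for $k\ge k_1$. As $k\to\infty$, $x_k=O(g_k^q)$ and $s_k=O(g_k^{1-q})$.*

*Proof.* By (4.8), either $\Delta x/x\le-V^2$ or $\Delta s/s\le-V^2$. Positivity forces $\alpha\le V^{-2}$. We have $B\bullet Z\ge\gamma_1g/2$. The trace of the leading block of (2.3), together with Lemma 4.2, gives
$$B^+\bullet Z^+\ge(1-\alpha)B\bullet Z-c\alpha^2V^2\mu\ge(1-c\alpha)B\bullet Z.$$
Multiplying these inequalities proves (4.10). In particular $g^+\ge g/c$.

Take $V$ so large that $qc_0<W\le2V^2$. As long as $\chi=-W$, we have $x_k\le e^{-W(t_k-t_{k_1})}\kappa g_{k_1}\le c_0\kappa g_k$. Comparison with (4.10) also shows that a step with $\chi=W$ must occur. Each such step ends with $x^+\le3g^q\le c(g^+)^q$. By (4.10), the bound $x\le cg^q$ persists through the following steps with $\chi=-W$. Since $g^q\le\kappa^\omega g$, both upper bounds on $x_k$ follow.

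A step with $\chi=-W$ starts from $x>g^q$ and has $\alpha<1/W$. Then $s^+\le3s$ by (4.8), so
$$x^+\ge\gamma_1\mu^+/(3s)\ge x/c\ge g^q/c.$$
The other steps increase $x$. Hence $x_k\ge\min\{x_{k_1},g_k^q/c\}$, and $s_k\le g_k/x_k=O(g_k^{1-q})$. □

We now fix $V$ so that Proposition 4.1 holds and
$$V\ge16d,\qquad V>22qc_0/\omega.\tag{4.11}$$
Since $\alpha V\le1/V$, a shift multiplies $\ell_i$ and $L_i^{2d-1}$ by at most $1+4d\alpha V\le5/4$.

**Stage 2.** Take $\theta_1=\theta_2=-V$ until the first index $k_2\ge k_1$ with $\ell_1=\ell_2\le g^q$. This index exists by (4.10) and (4.11), and $w_i=\ell_i\le c_0\kappa g$ throughout the stage. Define $\tau_0$ by $\tau_0^q=\ell_1$ at index $k_2$. Then $\tau_0\le g_{k_2}\le\kappa$.

**Stage 3.** Let $\tau_{j+1}=\tau_j^{1+\omega}$. *Epoch* $0$ consists of the indices $k\ge k_2$ with $g_k>\tau_1$. For $j\ge1$, epoch $j$ consists of those with $\tau_{j+1}<g_k\le\tau_j$. The *active* index $i$ is $1$ in even epochs and $2$ in odd epochs, and $i'$ is the other index. In epoch $j$ we use the following rules.

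* **(R1)** If $L_i^{2d-1}<\tau_j^{-q}$, shift index $i$ when $\ell_i\le g$, and take $\theta_i=-V$ otherwise.
* **(R2)** If $L_i^{2d-1}\ge\tau_j^{-q}$, take $\theta_i=V$ when $\ell_i<\xi/2$. Otherwise take $\theta_i=0$; we then say that $i$ is *at rest*.
* **(R3)** In epochs $0$ and $1$ take $\theta_{i'}=0$. Later take
$$\theta_{i'}=-(f+\theta_i\ell_i)/\ell_{i'},\qquad f=\ell_1+\ell_2-\xi,$$
where $\theta_i$ is read as $0$ during a shift.

**Proposition 4.2.** *If $\kappa$ is small enough, the following statements hold in Stage 3.*

*(a) The active level is at most $5\xi/8$. From epoch 2 on, $|f|\le\xi/8$, $\ell_{i'}\ge\xi/4$, $|\theta_{i'}|\le3V$ and $\ell_i\ge g/2$.*

*(b) In every epoch the active index comes to rest before the epoch ends.*

*(c) $w_1+w_2\le cg^{p(1+\omega)}$.*

*In particular, all iterates are regular and all moves are of the permitted kinds.*

*Proof.* We prove (a) and (b) together, by induction on the epoch.

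(a) The active level increases only by a shift, which ends below $2\kappa$, or by a scaling that starts below $\xi/2$. It therefore stays at most $5\xi/8$ if it starts so. In epochs $0$ and $1$ it starts at $\tau_0^q\le\kappa$. By (b), both levels lie in $[\xi/2,(1+1/V)\xi/2]$ when epoch 2 begins, so $|f|\le\xi/8$ at that time.

From then on, (R3) gives
$$|f^+|\le(1-\alpha)|f|+4d\alpha Vg,\tag{4.12}$$
where the last term accounts for a shift. If $4dV\kappa\le\xi/8$, the bound $|f|\le\xi/8$ is preserved.

At the start of an epoch $j\ge2$ we have $\ell_{i'}\ge\xi/2$, by (b) for the preceding epoch. Hence $\ell_i\le5\xi/8$. Throughout the epoch and after its last step, it follows that $\xi/4\le\ell_{i'}\le9\xi/8$. Therefore $|\theta_{i'}|\le1/2+5V/2\le3V$.

The active level decreases only when it exceeds $g$, and then by a factor of less than two. In every epoch it is thus at least the minimum of $g/2$ and its initial value. For $j\ge2$ the initial value is at least $\xi/4$, so $\ell_i\ge g/2$.

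(b) Put $T_j=\log(1/\tau_j)$, which is large when $\kappa$ is small. Since $g^+\ge g/c$, epoch $j$ is nonempty and starts with $g\ge\tau_j/c$. After its last step, $g\le\tau_{j+1}$. By (4.10), its steplengths sum to at least
$$(\omega T_j-c)/c_0\ge\omega T_j/(2c_0).\tag{4.13}$$

During the epoch and after its last step, $1\le L_i^{2d-1}\le2\tau_j^{-q}$. The last paragraph of (a) gives $\ell_i\ge\tau_j^{2q}/2$. Hence $\tau_j^{3q}/4\le w_i\le\xi$.

A shift raises $\log L_i$ by at least $\alpha V$ and leaves $w_i$ fixed. Scaling at rate $-V$ lowers $\log w_i$ by at least $\alpha V$. Scaling at rate $V$ raises $\log w_i$ by at least $\alpha V/2$, and all such steps come after those of (R1). The steplengths taken while $i$ is not at rest therefore sum to at most
$$V^{-1}\big[\log(2\tau_j^{-q})+3\log(4\xi\tau_j^{-3q})\big]\le11qT_j/V.$$
By (4.11) this is less than $\omega T_j/(2c_0)$. So the active index comes to rest, and it stays at rest until the epoch ends.

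(c) Let $j'=\max\{j-2,0\}$. If an index has not yet been governed by (R2), then $j\le1$ and its coordinate $w$ is at most $\tau_0^q$. Otherwise (b) gives $L^{2d-1}\ge\tau_{j'}^{-q}$ for that index, so $w\le2\xi\tau_{j'}^q$. Finally, $g>\tau_{j+1}\ge\tau_{j'}^{(1+\omega)^3}$ implies
$$\tau_{j'}^q\le g^{p(1+\omega)}.\tag{4.14}$$
This proves (c). □

We can now state the main result.

**Theorem 4.2.** *Let $d\ge1$, $p\ge1$, $\delta>0$, $\xi>0$ and $\eta\in(0,1)$. Apply the IIP-SDP Method to $(P_d)$ from the point (4.2), with $\eta_k=\eta$, any rule for $\sigma_k$ satisfying (3.3), and any rule for admissible steplengths. Then the residuals can be chosen so that:*

*(i) $\|r_k\|\le\eta g_k$ for all $k$, and $\|r_k\|=O(g_k^p)$;*

*(ii) $\inf_k\alpha_k>0$, $g_k\to0$ Q-linearly, and both infeasibilities are $O(g_k)$;*

*(iii) $X_k\to\xi E$ R-linearly, so that $C\bullet X_k\to\xi$, whereas the optimal value is $0$;*

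*(iv) $\|S_k\|=O\big(g_k^{-2dp/(2d-1)-\delta}\big)$.*

*Proof.* Choose $\omega$ so that $2d(q-p)/(2d-1)\le\delta$, and use the construction above.

The residuals vanish in Stage 1. Afterwards (4.7), the bound in Stage 2 and Propositions 4.1 and 4.2 give $\|r_k\|\le cW\kappa^\omega g_k$. This is at most $\eta g_k$ for small $\kappa$, which closes the induction. The same estimates give $\|r_k\|=O(g_k^p)$. Part (ii) follows from Lemma 4.2, (2.4) and (2.5).

By (4.12) and (ii), $\ell_1+\ell_2\to\xi$ R-linearly. From epoch 2 on, (4.14) gives $L_i^{-(2d-1)}\le g$ for both indices. Also
$$0\le\ell_i-\operatorname{tr}Y_i\le z_i\big(L_i^{2d}-(L_i-1)^{2d}\big)\le2d\,\ell_i/L_i.$$
Together with (4.3), this shows that $\operatorname{tr}B\to\xi$ R-linearly. By Lemma 6.1 and Proposition 4.1, every diagonal entry of $X_k$ other than the one indexed by $e_*$ tends to zero R-linearly. Since $X_k\succ0$, (iii) follows.

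In an epoch $j\ge2$, both indices have $\ell_i\ge g/2$ and $L_i^{2d-1}\le2\tau_j^{-q}\le2g^{-q}$. Then (4.4) gives $\|Z\|\le cg^{-2dq/(2d-1)}$. With $s=O(g^{1-q})$, this proves (iv). □

Taking $p=1$ and $d$ large, we obtain the announced sharpness.

**Corollary 4.1.** *For every $\delta>0$, the optimality conclusion of Theorem 4.1 fails if its growth hypothesis is replaced by $\|S_k\|=O(g_k^{-1-\delta})$. It fails even if one also assumes that $X_k$ converges and that $g_k\to0$ Q-linearly.*

The failure is caused by inexactness. If Stage 1 is continued forever, (4.3) gives $\operatorname{tr}X_k=O(g_k)$, so exact directions solve $(P_d)$ from the same starting point.

## 5. Practical considerations

The residuals of Section 4.2 were designed by hand. We now solve (3.1) by Conjugate Gradients with the preconditioner $D=\operatorname{diag}(M)$, started from zero and stopped at the first iterate satisfying (3.2). We refer to this solver as PCG.

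Put $\hat M=D^{-1/2}MD^{-1/2}$ and $\hat h=D^{-1/2}h$. Recall that the $j$-th PCG iterate and its residual are
$$\Delta y^{(j)}=D^{-1/2}\hat M^{-1}\big(I-Q_j(\hat M)\big)\hat h,\qquad r^{(j)}=-D^{1/2}Q_j(\hat M)\hat h.\tag{5.1}$$
Here $Q_j$ has degree at most $j$ and $Q_j(0)=1$. It is orthogonal to all polynomials of degree less than $j$, with respect to the spectral measure of $\hat M$ associated with $\hat h$. We shall use many scalar variables to fix $Q_2$, which then acts on a single $2\times2$ block.

**The problem.** Fix $0<\sigma<\beta<1$ and $\hat\gamma\in(0,1)$, and take $\sigma_k=\sigma$. Let
$$K=400/\sigma^2,\qquad Q(\lambda)=1-5K\lambda+3K\lambda^2.$$
The roots of $Q$ satisfy $0<\lambda_1<1<\lambda_2<2$. Choose $\chi_i\in(-1,1)$ with $(1+\chi_i)^2/(1+\chi_i^2)=\lambda_i$.

The problem has order $n=4N+2$ and block diagonal data.

* For each $i=1,2$ there are $N$ pairs of scalar variables $(x',x'')$ with unit costs. Each pair has the constraints $x'+\chi_ix''=0$ and $\chi_ix'+x''=0$.
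* There is one $2\times2$ block $B$, with the constraints $2B_{12}=0$ and $B_{22}=0$. Its cost matrix is $Z(K^{-1/2},1)$, where
$$Z(u,w)=\begin{pmatrix}1&u\\u&u^2+w\end{pmatrix}.$$

Since $C\succ0$ and $b=0$, the unique primal solution is $X^*=0$. We start from $S_0=C$, $X_0=C^{-1}$, $y_0=0$. A congruence turns this into $C=X_0=S_0=I$.

All iterates are dual feasible, so the dual block has the form $Z(u,w)$. By symmetry, all scalar variables of type $i$ have a common value $x_i$ and a common slack $s_i$. Put
$$\psi=u^2/w,\qquad a=-2u/\sqrt{2w+4u^2},\qquad\text{so that}\quad a^2=\frac{2\psi}{1+2\psi}.$$
Initially $\psi=1/K$ and $\mu=s_i=1$.

Let $\epsilon=N^{-1/4}$. In this section $c$ and the constants in $O(\cdot)$ depend only on $\sigma,\beta,\hat\gamma$. A step is *truncated* if it uses $\Delta y^{(2)}$, and *exact* if it uses $M^{-1}h$.

**Lemma 5.1.** *Let $N$ be large. Suppose that $\|\Lambda-I\|\le\epsilon$, $u>0$, $\psi\ge1/(2K)$ and $\eta_k\le\sigma/2$. Then the following statements hold.*

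*(a) Coefficientwise, $Q_2=Q+O(\epsilon)$ and $Q_1(\lambda)=1-\lambda/\bar\lambda+O(\epsilon)$, for a fixed $\bar\lambda\in(\lambda_1,\lambda_2)$.*

*(b) For either kind of step, $\alpha=\hat\alpha$ does not depend on $\eta_k$ and lies in $[c^{-1}N^{-1/2},cN^{-1/2}]$. After this step, $\|\Lambda^+-I\|\le\epsilon$ and $u^+>0$.*

*(c) The increments of the following quantities, divided by $\alpha$, are as shown, up to $O(\epsilon)$.*

| step | $\log u$ | $\log\psi$ | $\log s_i$ | $\log\mu$ |
|---|---|---|---|---|
| truncated | $\sigma K(1-a^2)$ | $2\sigma Ka^2$ | $\sigma$ | $\sigma-1$ |
| exact | $0$ | $-\sigma$ | $\sigma$ | $\sigma-1$ |

*Proof.* Use the coordinates $(u,v)$, where $v=u^2+w$, so that $(\Delta u,\Delta v)=-\Delta y$ on the block. The Hessian of $-\log\det Z$ is
$$H=\frac1{w^2}\begin{pmatrix}2w+4u^2&-2u\\-2u&1\end{pmatrix}.$$
With $\Delta w=\Delta v-2u\Delta u$, we have
$$\|Z^{-1/2}\Delta ZZ^{-1/2}\|_F^2=\|(\Delta u,\Delta v)\|_H^2=2\Delta u^2/w+\Delta w^2/w^2.\tag{5.2}$$
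Let a subscript $B$ denote the part of the Schur system belonging to the block, and let $D_H=\operatorname{diag}(H)$. Since $B$ lies between $(1\pm\epsilon)\mu Z^{-1}$, the matrix $M_B$ lies between $(1\pm\epsilon)\mu H$. Also $h_B=-\sigma\mu(-2u/w,\,1/w)^T$. Therefore
$$\hat M_B=\begin{pmatrix}1&a\\a&1\end{pmatrix}+O(\epsilon),\qquad \hat h_B=-\sigma\sqrt\mu\left[\begin{pmatrix}a\\1\end{pmatrix}+O(\epsilon)\right].\tag{5.3}$$

On a pair of type $i$, $\hat h$ is an eigenvector of $\hat M$ with eigenvalue $\lambda_i$ and squared norm $2\sigma^2\mu\lambda_i\cdot\mu/(x_is_i)$. After division by $2N\sigma^2\mu$, the spectral measure thus has mass $\lambda_i+O(\epsilon)$ at each $\lambda_i$. The block contributes mass $O(1/N)$, supported in $(0,2)$. For the limiting two-point measure, the linear systems defining $Q_1$ and $Q_2$ are nonsingular. Their solutions are $1-\lambda/\bar\lambda$, with $\bar\lambda=(\lambda_1^2+\lambda_2^2)/(\lambda_1+\lambda_2)$, and $Q$. This proves (a).

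For a truncated step, (5.1) and (5.3) give
$$\begin{pmatrix}\Delta u\\\Delta v\end{pmatrix}=\sigma KD_H^{-1/2}\left[\begin{pmatrix}-a\\2-3a^2\end{pmatrix}+O(\epsilon)\right].$$
The diagonal entries of $D_H^{-1/2}$ are $w/\sqrt{2w+4u^2}\le\min\{\sqrt w,w/u\}$ and $w$. Using $\psi\ge1/(2K)$, we obtain
$$\Delta u/u=\sigma K(1-a^2)+O(\epsilon),\qquad\Delta w/w=\sigma K(2-4a^2)+O(\epsilon),\qquad\Delta u^2\le cw.\tag{5.4}$$
For an exact step, $(\Delta u,\Delta v)$ differs from $(0,\sigma w)$ by $O(\epsilon)$ in the $H$-norm. By (5.2),
$$\Delta u/u=O(\epsilon),\qquad\Delta w/w=\sigma+O(\epsilon),\qquad\Delta u^2\le cw.\tag{5.5}$$

On the scalar variables, the exact step has $\Delta s_i/s_i=\sigma\mu/(x_is_i)$. Truncation multiplies this by $1-Q_2(\lambda_i)=1+O(\epsilon)$. In both cases $\Delta s_i/s_i=\sigma+O(\epsilon)$ and $\Delta x_i/x_i=-1+O(\epsilon)$.

Together with (5.2) and (2.2), these estimates give $\|D_x\|,\|D_s\|\le c$ and
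$$\|\operatorname{sym}(D_xD_s)\|_F=2\sigma\sqrt N(1+O(\epsilon)),\qquad|D_x\bullet D_s|\le cn.$$
For large $N$, the minimum in (3.4) is thus its second term, which is of order $N^{-1/2}$.

By (2.3), $\mu^+/\mu=1-\alpha+\alpha\sigma+O(\alpha^2)$. The eigenvalues of $X^+S^+$ are real, so they lie between the extreme eigenvalues of the matrix in (2.3). Hence
$$\|\Lambda^+-I\|\le(1-\alpha\sigma/2)\epsilon+c\alpha^2\le\epsilon.$$
Finally, $u^+=u+\alpha\Delta u$ and $w^+=w+\alpha\Delta w-\alpha^2\Delta u^2$. The remaining claims follow from (5.4) and (5.5). □

**Theorem 5.1.** *Let $0<\sigma<\beta<1$ and $\hat\gamma\in(0,1)$. There are a problem (1.1) with $C=I$ and $b=0$, and positive forcing terms $\eta_k\to0$, with the following property. The IIP-SDP Method started from $X_0=S_0=I$, $y_0=0$, with $\sigma_k=\sigma$, $\alpha_k=\hat\alpha_k$ and the solver PCG, has $g_k\to0$ Q-linearly and*
$$\limsup_{k\to\infty}C\bullet X_k=\infty.$$
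*For each $\xi>0$, the sequence $\{X_k\}$ has a feasible accumulation point with objective value in $[\xi,2\xi]$. The optimal value is $0$.*

*Proof.* Use the problem above with $N$ large. We first prescribe which steps are truncated, and then find forcing terms that produce this schedule. Write $t=t_k$. The following three phases are repeated cyclically.

1. Take a truncated step if $\psi\le1/K$ and an exact step otherwise, until $\log u\ge40t/\sigma$.
2. Take truncated steps until $\psi\ge e^{2t}$.
3. Take exact steps until $\psi\le1/K$.

By a rate we mean an increment divided by $\alpha$. If $\psi\ge1/(2K)$, then $a^2\ge1/(K+1)$, so a truncated step raises $\log\psi$ at rate at least $\sigma$. Exact steps are taken only when $\psi>1/K$. Since the steps are short, we have
$$1/(2K)\le\psi\le2e^{2t}\tag{5.6}$$
at all times, and $\psi\le2/K$ in phase 1. Lemma 5.1 therefore applies at every step. It gives Q-linear convergence of $g_k$, as well as
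$$\mu\ge e^{-t},\qquad e^{\sigma t/2}\le s_i\le e^t.\tag{5.7}$$

*Growth of $u$.* In phase 1, truncated steps have $a^2\le2/K$. By the table, $\log u-(K/8)\log\psi$ increases at rate at least $\sigma K/8-O(\epsilon)\ge49/\sigma$ under either kind of step. Since $\log\psi$ stays bounded, phase 1 ends. During this phase, $\log u-3t$ never falls more than $c$ below its value at the start of the phase.

Suppose that phase 2 starts at time $t'$. Within time $c$ we reach $\psi\ge1/2$, and from then on $\log\psi$ grows at rate at least $4$. So phase 2 ends by time $2t'+c$. In phase 3, $\log\psi$ falls at rate at least $\sigma/2$, so this phase ends by time $10t'/\sigma+c$. In both phases $\log u$ falls at rate at most $1$. Throughout them, therefore,
$$\log u-3t\ge40t'/\sigma-4t\ge-c.$$
This constant is the same in every cycle. Combining it with the estimate for phase 1 and with (5.6), we find that at all times
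$$u\ge c^{-1}e^{3t},\qquad\psi/u\le ce^{-t}.\tag{5.8}$$

*The forcing terms.* Let $\vartheta$ be the norm of the part of $h$ belonging to the scalar variables. It is within constant factors of $\sqrt N\mu/\min_is_i$. By (5.6) and (5.8), $\|D_H^{1/2}\|\le c\psi/u\le ce^{-t}$. Hence, by (5.1), (5.3) and (5.7), the block components of $r^{(0)},r^{(1)},r^{(2)}$ have norm at most $c\mu e^{-t}\le c\vartheta/\sqrt N$. Lemma 5.1(a) now gives
$$\|r^{(0)}\|\ge\vartheta/c,\qquad\|r^{(1)}\|\ge\vartheta/c,\qquad\|r^{(2)}\|\le c\epsilon\vartheta.$$

For a truncated step, set $\eta_k=\sqrt\epsilon\,\vartheta/g_k$. PCG then stops at precisely its second iterate. For an exact step, take $\eta_k>0$ smaller than this value and smaller than every nonzero $\|r^{(j)}\|/g_k$. PCG then stops at the exact solution. In both cases (5.7) gives $\eta_k\le cN^{-1/2}e^{-\sigma t/2}$. Thus $\eta_k\le\sigma/2$, condition (3.3) holds, and $\eta_k\to0$.

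*The objective.* We have $B_{11}=(1+O(\epsilon))\mu(1+\psi)$. At the end of phase 2 this is at least $e^t/2$, by (5.7). As $C\succ0$, it follows that $\limsup C\bullet X_k=\infty$.

Along the ends of phase 3, $B_{11}\to0$. The other nonzero entries of $X_k$ are determined by $\mathcal AX_k$, which tends to zero. So $C\bullet X_k\to0$ along these indices. Since $-cX\preceq\Delta X\preceq cX$, one step increases $C\bullet X$ by a factor of at most $1+c\alpha\le2$. Hence $C\bullet X_k\in[\xi,2\xi]$ for infinitely many $k$. These iterates are bounded, and their accumulation points are feasible by (2.4). □

The two counterexamples have different scopes. Theorem 4.2 allows every admissible step rule and gives a wrong limit, but it selects the residuals. Theorem 5.1 uses a fixed solver, but its forcing terms are tailored to the problem and need not be monotone, and its iterates do not converge. We make no claim about unpreconditioned Conjugate Gradients.

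Both failures can be detected. The inequality $X^*\bullet S_k\ge0$ gives the familiar bound
$$C\bullet X_k-C\bullet X^*\le(C\bullet X_k-b^Ty_k)+\|R_d^{(k)}\|_F\|X^*\|_F.$$
When (3.2) is used on a problem that may lack a primal interior point, the stopping test should therefore include $C\bullet X_k-b^Ty_k$ as well as $X_k\bullet S_k$ and the infeasibilities.

## 6. Appendix

We use the classical fact that a positive definite Hankel matrix $(m_{j+l})_{j,l=0}^d$ consists of the moments $m_0,\dots,m_{2d}$ of a finite positive measure on $\mathbb R$ [2].

**Lemma 6.1.** *In the notation of Section 4.2, let $B\in\mathcal L$ be positive definite. Then $\operatorname{tr}B\ge\operatorname{tr}(Y_1+Y_2)$, and*
$$e_{i,j}^TBe_{i,j}\le z_i^{1-j/d}(\operatorname{tr}B)^{j/d},\qquad0\le j<d.$$

*Proof.* Let $B_i$ be the block of $B$ indexed by $e_{i,0},\dots,e_{i,d-1}$, and let $v_i$ be the corresponding part of the column $Be_*$. Positive definiteness gives
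$$e_*^TBe_*>v_1^TB_1^{-1}v_1+v_2^TB_2^{-1}v_2.$$
The shared entry can therefore be split so that both Hankel matrices are positive definite. Hence $B=\sum_i\int\Phi_i\,d\pi_i$, where $\pi_i$ is a positive measure with mass $z_i$ and mean $L_i-1$. The first claim is Jensen's inequality for the convex function $\operatorname{tr}\Phi_i(\zeta)=\sum_{j=0}^d\zeta^{2j}$. The second is Hölder's inequality. □

## References

[1] S. Bellavia and S. Pieraccini, *Convergence analysis of an inexact infeasible interior point method for semidefinite programming*, Computational Optimization and Applications, 29 (2004), pp. 289–313.

[2] R. E. Curto and L. A. Fialkow, *Recursiveness, positivity, and truncated moment problems*, Houston Journal of Mathematics, 17 (1991), pp. 603–635.

[3] G. Haeser, O. Hinder, and Y. Ye, *On the behavior of Lagrange multipliers in convex and nonconvex infeasible interior point methods*, arXiv:1707.07327.

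[4] M. Kočvara, *Failure modes of interior-point SDP solvers on moment–SOS hierarchies*, arXiv:2610.17261.

[5] M. Kojima, N. Megiddo, and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Mathematical Programming, 61 (1993), pp. 263–280.

[6] M. Kojima, M. Shida, and S. Shindoh, *Search directions in the SDP and the monotone SDLCP: generalization and inexact computation*, Mathematical Programming, 85 (1999), pp. 51–80.

[7] M. Muramatsu, *Affine scaling algorithm fails for semidefinite programming*, Mathematical Programming, 83 (1998), pp. 393–406.

[8] M. Muramatsu and R. J. Vanderbei, *Primal-dual affine-scaling algorithms fail for semidefinite programming*, Mathematics of Operations Research, 24 (1999), pp. 149–175.

[9] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Mathematical Programming Study, 14 (1981), pp. 206–214.

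[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] M. J. Todd, *On convergence properties of algorithms for unconstrained minimization*, IMA Journal of Numerical Analysis, 9 (1989), pp. 435–441.

[12] T. Tsuchiya, B. F. Lourenço, M. Muramatsu, and T. Okuno, *A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms*, arXiv:1912.09696.

[13] Y. Zhang, *On extending some primal-dual interior-point algorithms from linear programming to semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 365–386.

[14] G. Zhou and K.-C. Toh, *Polynomiality of an inexact infeasible interior point algorithm for semidefinite programming*, Mathematical Programming, 99 (2004), pp. 261–282.

[15] Y. Zhu, G. Pataki, and Q. Tran-Dinh, *Sieve-SDP: a simple facial reduction algorithm to preprocess semidefinite programs*, arXiv:1710.08954.
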